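\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\mathsc}[1]{{\normalfont\textsc{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\med}{\operatorname{med}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsc{Opt}}
\newcommand{\LW}{\mathsc{LW}}
\newcommand{\Free}{\mathsc{Free}}
\newcommand{\Cash}{\mathsc{Cash}}
\newcommand{\Token}{\mathsc{Token}}
\newcommand{\Price}{\mathsc{Price}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\thmskip}{\vspace{8pt plus 2pt minus 4pt}}

\begin{document}
\title{Simple Welfare Mechanisms for \\ Budget-Constrained Buyers with \\ Independent Values and a Little Liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study Bayesian welfare maximization with $m$ heterogeneous items and $n$ buyers who have hard budgets. Valuations are subadditive over independent items. Budgets are private and independent of the valuations. The benchmark is the true social welfare of the best incentive compatible mechanism with nonnegative payments, which may even observe the budgets.

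Suppose each buyer's median budget is at least an $\eps$-fraction of his median value for the grand bundle, or of his expected value in the optimal mechanism. We show that the better of simultaneous raffles and posted per-unit prices then obtains an $\Omega(\eps)$-fraction of the optimal welfare, with no regularity or tail assumption. For identically distributed buyers, prior-free raffles alone achieve this in every equilibrium, up to an arbitrarily small additive loss, provided the median budget is positive. For arbitrary budgets, a simple mechanism obtains an $\Omega(\eps)$-fraction if it may pay lump-sum grants totaling an $\eps$-fraction of the welfare it creates. If values are light-tailed, a constant fraction is obtained for arbitrary budgets without grants.
\end{abstract}

\section{Introduction}
When buyers can pay any amount, the VCG mechanism maximizes social welfare. Budgets remove this solution. A buyer who has exhausted his budget cannot show that he values an item more than others do, and the best achievable welfare becomes the value of a multi-dimensional screening problem.

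The screening problem for revenue has a well-developed approximation theory. Simple mechanisms are within a constant factor of optimal when item values are independent~\cite{BILW14,RW15,CZ17}. Cheng, Gravin, Munagala, and Wang~\cite{CGMW18} asked how much of this theory survives when buyers have budgets. They gave a positive answer for the revenue from one additive buyer whose budget is public or has a monotone hazard rate (MHR), and they left many buyers and general private budgets open.

For welfare, the known comparisons with the optimal budget-feasible mechanism are, to our knowledge, confined to single-parameter values~\cite{CMM11,FH18,FHL23}. Work on heterogeneous items has instead used \emph{liquid welfare}, which caps each value at the budget~\cite{ST13,DP14}. Neither this proxy nor the first-best welfare tracks what mechanisms can achieve.

For example, take one item and $n\ge 6$ buyers with budget $1$. Let each value be $n^2$ with probability $1/n$, and $1/2$ otherwise. A price of $1$ gives welfare $\Omega(n^2)$, but liquid welfare is at most $3/2$. Now move probability $1/3$ from the value $1/2$ to the value $n$. Incentive compatibility lets type $n^2$ win with probability at most $1/n$ more than type $n$. The optimal welfare falls to at most $5n$, while the first best remains $\Omega(n^2)$. In both markets the budget exceeds the median value. This leads to our question:

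\begin{quote}
\em Can a simple mechanism approximate the true welfare of the optimal mechanism, when there are many items and many buyers with private budgets?
\end{quote}

\subsection{Our Results and Techniques}
Throughout, valuations are subadditive over independent items, buyers are independent, and budgets are independent of valuations. We compete with \emph{admissible} mechanisms. These are Bayesian incentive compatible and interim individually rational, charge between zero and the budget, and may observe the budgets. We write $W_i(M)$ for buyer $i$'s expected value in $M$, $W(M)$ for the sum, and $\OPT$ for the supremum of $W(M)$.

Our mechanisms do not observe budgets. In \emph{raffles}, buyers purchase tickets for individual items, and each item goes to the holder of a random ticket. Under \emph{posted prices}, buyers arrive in turn, and each may buy a probability share of one remaining item at a per-unit price. All guarantees for raffles hold in every Bayes--Nash equilibrium.

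\begin{theorem}\label{thm:main}
Let $M$ be admissible and $\eps\in(0,1]$. Let $\tau_i$ be the smaller of $W_i(M)$ and buyer $i$'s median value for the grand bundle. If each buyer $i$ has median budget at least $\eps\tau_i$, then the better of cash raffles and posted prices has welfare $\Omega(\eps)\cdot W(M)$.
\end{theorem}

The prices do not depend on $M$ or $\eps$. They are computable in polynomial time when the distributions of single-item values and budgets are given explicitly with finite supports. The theorem covers both markets above with $\eps=1$, so its proof cannot rely on liquid or first-best welfare alone.

The proof has two main ideas. First, a budget limits the range of prices on a menu, so every buyer chooses an option of nearly maximal value. As a result, the welfare that capping misses comes from rare events in which one item dominates. Second, we price an item so that the \emph{average} value of the types who buy it, rather than the marginal value, covers its opportunity cost. These lower prices keep the item within reach of buyers with high values and small budgets.

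In Section~\ref{sec:arbitrary}, we drop the condition on budgets. We use raffles paid in artificial tokens, and we allow lump-sum grants that do not depend on reports.

\begin{theorem}\label{thm:grants}
For arbitrary budget distributions and every $\eps\in(0,1]$, one of cash raffles, token raffles, and posted prices with grants has welfare $W'=\Omega(\eps)\cdot\OPT$ and pays total grants of at most $\eps W'$.
\end{theorem}

Taking $\eps=1/2$ gives a constant fraction of $\OPT$ even if every dollar granted is subtracted from welfare. This is a resource augmentation result, since the benchmark pays no grants.

Grants are unnecessary when values are light-tailed. Call a value $v$ \emph{$\kappa$-light}, for $\kappa\ge1$, if $\E[v\mid v>a]\le\kappa a$ whenever $0<\Pr[v>a]\le1/2$. Continuous MHR distributions are $3$-light, and Pareto distributions with exponent $\alpha>1$ are $\frac{\alpha}{\alpha-1}$-light. Let $\LW$ be the optimal interim liquid welfare, and let $\Free$ be the optimal welfare of an admissible mechanism without payments.

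\begin{corollary}\label{cor:light}
If all single-item values are $\kappa$-light, then for arbitrary budget distributions the better of cash raffles and token raffles has welfare $\Omega(1/\kappa)\cdot\OPT$. Moreover, $\Omega(\LW+\Free)\le\OPT\le O(\kappa)\cdot(\LW+\Free)$.
\end{corollary}

For XOS buyers, the raffles in these three results can be replaced by dominant-strategy mechanisms (Appendix~\ref{apx:xos}).

In Section~\ref{sec:identical}, we show that identically distributed buyers need no posted prices. Below, $\eta>0$ is an arbitrarily small number of tickets that the seller keeps in each raffle.

\begin{theorem}\label{thm:identical}
Suppose the buyers are identically distributed and each receives a grant $g\ge0$. Let $\eps\in(0,1]$, and let $\tau$ be the smaller of $\OPT/n$ and the median value for the grand bundle. If the median budget plus $g$ is at least $\max(\eps\tau,\eta)$, then every equilibrium of the cash raffles has welfare at least $\Omega(\eps)\cdot\OPT-m\eta$.
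\end{theorem}

With $g=0$ this mechanism uses no information about the distributions. All hidden constants in the paper are absolute. They are large, and we have not tried to reduce them. We prove no constant guarantee when budgets are negligible, tails are heavy, and grants are forbidden.

\subsection{Related Work}
\paragraph{\bf Welfare with Budgets.}
Constrained-efficient mechanisms for one kind of good are studied in~\cite{Maskin00,PV14,CGK13}. Chawla, Malec, and Malekian~\cite{CMM11} gave a $4$-approximation for single-parameter buyers with public budgets, by replacing values above the budget with their conditional mean. Feng, Hartline, and Li~\cite{FHL23} used per-unit prices for identical units and private budgets. Our pricing analysis borrows conditional means from the first paper, and the device of splitting the optimum at a per-unit price from the second. Prior-free and prior-independent auctions for single-parameter buyers with a common public budget appear in~\cite{DHH13,FH18}.

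\paragraph{\bf Simple Mechanisms.}
Our decomposition belongs to the core-tail tradition~\cite{BILW14,RW15}. Its stopping argument goes back to Hoffmann-J{\o}rgensen~\cite{HJ74} and is used for budgets in~\cite[Appendix~A]{CGMW18}. The closest recent results concern consumer surplus, where payments are burnt. Goldner, Lundy, and Tsilivis~\cite{GLT26} obtained a constant approximation for unit-demand buyers, by separating typical utility from single-item excesses. Cai, Li, and Wu~\cite{CLW26} obtained a constant approximation from separate selling and artificial currency, with the latter analyzed at every equilibrium. Our token raffles play the role of their artificial currency, and Corollary~\ref{cor:light} is the part of this paper nearest to that work. Those benchmarks have no budgets. The main difficulty here is that the prices which screen rare high values may be unaffordable.

\paragraph{\bf Liquid Welfare.}
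Equilibria of simultaneous and proportional-share auctions are known to approximate versions of liquid welfare~\cite{ST13,CV16,CST16,AFGR17}, as are posted prices~\cite{FLP19}. Lemma~\ref{lem:cash} and Appendix~\ref{apx:xos} are variants of these results. We prove the versions we need using the arguments of~\cite{FFGL13,FGL15}.

\section{Preliminaries}
\subsection{Optimal Mechanism Design}
There are $n$ risk-neutral buyers and a set $[m]$ of indivisible items. Buyer $i$ has a type $t_i=(t_{i1},\dots,t_{im})$ and a budget $b_i\ge0$. All the $t_{ij}$ and $b_i$ are mutually independent. The valuation $v_i(t_i,S)$ is monotone and subadditive in $S$, vanishes on the empty set, and depends only on $(t_{ij})_{j\in S}$. We write $v_{ij}=v_i(t_i,\{j\})$, extend $v_i$ to lotteries by expectation, and assume $\E[v_i(t_i,[m])]<\infty$.\footnote{All functions are taken to be measurable. The reader may assume finite supports, since no bound depends on their size.} A buyer maximizes his \emph{surplus}, which is value minus payment, and cannot pay more money than he has.

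A mechanism induces an interim lottery $\pi_i(t,b)$ over sets of items and an interim payment $p_i(t,b)$. The interim value is $w_i(t,b)=v_i(t,\pi_i(t,b))$. The mechanism is \emph{admissible} if, for all $i,b,t,t'$,
\begin{equation}\label{eq:admissible}
\begin{gathered}
0\le p_i(t,b)\le b,\\
w_i(t,b)-p_i(t,b)\ge\max\{0,\;v_i(t,\pi_i(t',b))-p_i(t',b)\}.
\end{gathered}
\end{equation}
No constraint compares different budgets. Hence $\OPT$ also bounds the optimum when budgets must be elicited.

For a random variable $X\ge0$, let $\med(X)$ be the least $a$ with $\Pr[X>a]\le1/2$. Then $\Pr[X\ge\med(X)]\ge1/2$. We write $\E[X;\mathcal{A}]$ for $\E[X\cdot\ind{\mathcal{A}}]$, and $x^+$ for $\max(x,0)$.

\subsection{Simple Mechanisms}
Given fixed grants $g=(g_1,\dots,g_n)$, buyer $i$ has money $\beta_i=b_i+g_i$. Unless stated otherwise, $g=0$.
\begin{itemize}
\item \emph{Cash raffles.} Simultaneously, each buyer $i$ buys $y_{ij}\ge0$ tickets for each item $j$ and pays $\sum_jy_{ij}\le\beta_i$. Independently across items, $j$ goes to $i$ with probability $y_{ij}/(\eta+\sum_ky_{kj})$.
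\item \emph{Token raffles.} The rules are the same, except that tickets are paid for from a fixed endowment of tokens, which have no other use.
\item \emph{Posted prices.} Buyers arrive in a fixed order. Buyer $i$ may choose one remaining item $j$ and a share $z\le\min(1,\beta_i/r_{ij})$. He pays $zr_{ij}$ and receives $j$ with probability $z$. We read $\min(1,\beta/0)$ as $1$, and a buyer declines purchases of zero surplus.
\end{itemize}
We write $\Cash$ and $\Token$ for the infimum of the expected welfare over Bayes--Nash equilibria,\footnote{Mixed equilibria exist by~\cite{Balder88}, which covers games with independent types, compact metric action sets, and integrably bounded payoffs that are continuous in the actions. Continuity holds because $\eta>0$. In cash raffles, an action can be written as a division of at most $\min(\beta_i,v_i(t_i,[m]))$ among the items, since spending more is worse than abstaining.} and $\Price$ for the expected welfare of posted prices. All three mechanisms respect budgets ex post and are interim individually rational. Posted prices are dominant-strategy truthful in expectation.

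\subsection{Liquid Welfare}
We use the interim version of liquid welfare,
\[
\LW(g)=\sup\;\sum_i\E\big[\min(w_i(t_i,b_i),\,b_i+g_i)\big],\qquad \LW=\LW(0).
\]
The supremum is over all randomized allocation rules, with no incentive constraints.

\section{Moderate Budgets}\label{sec:main}
This section proves Theorem~\ref{thm:main} in the following form.

\thmskip
{\noindent\bf Theorem~\ref{thm:main}.~}
{\em There are prices and an $\eta>0$ with the following property. For every admissible $M$ and $\eps\in(0,1]$ such that $\med(b_i)\ge\eps\tau_i$ for all $i$, we have $W(M)=O(1/\eps)\cdot(\Cash+\Price)$.}

\paragraph{\bf Overview of Our Approach.}
For each buyer and budget, consider the value of the most valuable option on his menu. We choose a threshold that is at least the median of this value and at least twice the budget. Welfare up to the threshold is liquid welfare, plus a term $D$ for the cases in which the budget is below the typical value. Raffles recover this part. The remaining part $J$ comes from single items whose values are far above the threshold, and posted prices recover it.

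\begin{definition}\label{def:menu}
Fix an admissible $M$, a buyer $i$, and a budget $b$. For $A\subseteq[m]$, let
\[
G(t,A)=\sup_{t'}\E_{S\sim\pi_i(t',b)}[v_i(t,S\cap A)],\qquad G=G(t,[m]),\qquad\mu=\med(G).
\]
Let $d_i(b)=\mu/2$ if $\mu>2b$, and $d_i(b)=0$ otherwise. Let
\[
\theta_i(b)=\max(2b,\mu)=2\max(b,d_i(b)),\qquad x_{ij}(b)=\sup_{t'}\Pr_{S\sim\pi_i(t',b)}[j\in S],
\]
and $Y_{ij}=x_{ij}(b)v_{ij}=G(t,\{j\})$. Averaging over budgets and types, set
\[
d_i=\E[d_i(b_i)],\qquad D=\sum_id_i,\qquad J=\sum_{i,j}\E\big[(Y_{ij}-3\theta_i(b_i))^+\big].
\]
For $\delta\in(0,1]$, the market is \emph{$\delta$-liquid for $M$} if $\med(b_i)+g_i\ge\delta d_i$ for all $i$.
\end{definition}

We omit $i$ and $b$ when they are fixed. The function $G(t,A)$ is monotone and subadditive in $A$, and depends only on the coordinates in $A$. Since payments lie in $[0,b]$, condition~\eqref{eq:admissible} gives
\begin{equation}\label{eq:sandwich}
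G-b\le w\le G.
\end{equation}
We also write $\bar w_i(t)=\E_b[w_i(t,b)]$. This is the interim value under the allocation rule $\bar M$ that runs $M$ on the true types and freshly sampled budgets.

The proof rests on four lemmas.

\begin{lemma}\label{lem:split}
$W(M)\le18\,\LW+10D+2J$.
\end{lemma}

\begin{lemma}\label{lem:typical}
For every $i$, $\E[\min(\bar w_i,d_i)]\ge d_i/2$ and $d_i\le2\tau_i$. If the market is $\delta$-liquid for $M$, then $D\le4\,\LW(g)/\delta$.
\end{lemma}

\begin{lemma}\label{lem:cash}
With grants $g$, $\Cash\ge\LW(g)/16-m\eta$.
\end{lemma}

\begin{lemma}\label{lem:price}
Let $V=\max_{i,j}\E[v_{ij}]$. For all grants $g$ there are prices, depending only on the distributions of the $v_{ij}$ and $\beta_i$, such that $\Price\ge V/8$, and $J\le512\,\Price/\delta$ whenever the market is $\delta$-liquid for $M$. For explicit finite supports, the prices are computable in polynomial time.
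\end{lemma}

Their proofs follow that of the theorem.

\begin{proof}[of Theorem~\ref{thm:main}]
We may assume $V>0$. Take $g=0$ and any $\eta\le V/(8m)$, so that $m\eta\le\Price$. By Lemma~\ref{lem:typical}, the market is $\delta$-liquid for $M$ with $\delta=\eps/2$. Therefore
\begin{align*}
W(M)&\le18\,\LW+10D+2J\tag{Lemma~\ref{lem:split}}\\
&\le58\,\LW/\delta+2J\tag{Lemma~\ref{lem:typical}}\\
&\le\big(928\,\Cash+1952\,\Price\big)/\delta.\tag*{(Lemmas~\ref{lem:cash} and~\ref{lem:price}) \qed}
\end{align*}
\end{proof}

\subsection{Proof of Lemmas~\ref{lem:split} and~\ref{lem:typical}}
\begin{proof}[of Lemma~\ref{lem:split}]
Fix a buyer and a budget. Let $\rho=\Pr[G>\theta]\le1/2$, $T=\E[G;G>\theta]$, and $X=\sum_j\E[(Y_j-3\theta)^+]$.

When $G>\theta$, let $j^*$ be the first index with $G(t,\{1,\dots,j^*\})>\theta$. On the event $j^*=j$, subadditivity gives
\[
G\le\theta+Y_j+G(t,\{j+1,\dots,m\})\le4\theta+(Y_j-3\theta)^++G(t,\{j+1,\dots,m\}).
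\]
This event depends only on the first $j$ coordinates. The last term is independent of them and has mean at most $\E[G]$. Hence $T\le4\theta\rho+X+\rho\,\E[G]$. Substituting $\E[G]\le(1-\rho)\theta+T$ yields
\[
T\le\frac{(5-\rho)\rho\theta+X}{1-\rho}\le9\rho\theta+2X.
\]

Suppose $\mu\le2b$, so $\theta=2b$. By~\eqref{eq:sandwich}, $w\le2\min(w,b)$ when $G\le\theta$, and $\min(w,b)=b$ when $G>\theta$. Thus
\[
\E[w]\le\E[w;G\le\theta]+T\le18\,\E[\min(w,b)]+2X.
\]
If instead $\mu>2b$, then $\E[w]\le(1-\rho)\theta+T\le5\theta+2X=10\,d(b)+2X$. Average over budgets and sum over buyers. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:typical}]
If $\mu>2b$, then with probability at least $1/2$ we have $G\ge\mu$, and so $w\ge\mu-b>d(b)$. Hence $\E_t[\min(w,d(b))]\ge d(b)/2$ for every $b$. The minimum is jointly concave, so averaging over $b$ gives $\E[\min(\bar w_i,d_i)]\ge d_i/2$. In particular $d_i\le2W_i(M)$. Also $d_i(b)\le\mu\le\med(v_i(t_i,[m]))$, so $d_i\le2\tau_i$.

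In a $\delta$-liquid market, $\beta_i\ge\delta d_i$ with probability at least $1/2$, independently of $\bar w_i$. The rule $\bar M$ therefore shows that $\LW(g)\ge\frac12\sum_i\E[\min(\bar w_i,\delta d_i)]\ge\delta D/4$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cash}}
Fix a strategy profile in cash or token raffles. Let $q_j=\eta+\sum_i\E[y_{ij}]$, and let $q(S)=\sum_{j\in S}q_j$. These are finite in equilibrium. The next lemma lets us treat the $q_j$ as prices, even under a hard spending limit. It is proved in Appendix~\ref{apx:deviation}.

\begin{lemma}\label{lem:deviation}
Suppose a buyer has value $w$ for a lottery $\pi$, and let $\gamma=\E_{S\sim\pi}[q(S)]$. For every $z>0$, he can obtain expected value at least $\frac{zw}{8(z+\gamma)}$ using at most $z$ tickets.
\end{lemma}

\begin{proof}[of Lemma~\ref{lem:cash}]
Fix an equilibrium with expected revenue $R$, and any allocation rule. Consider a buyer with a given type and budget. Let $\pi$ be his interim lottery under the rule, and let $\ell=\min(w,\beta)$. If $\ell>0$, apply Lemma~\ref{lem:deviation} with $z=\ell/32$. Since $\frac1{1+u}\ge\frac34-\frac u4$ for $u\ge0$, his equilibrium surplus is at least
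\[
\frac\ell8\Big(\frac34-\frac{\gamma}{4z}\Big)-z=\frac\ell{16}-\gamma.
\]
The bound $\ell/16-\gamma$ also holds when $\ell=0$. The rule allocates each item at most once, so $\sum_i\E[\gamma_i]\le\sum_jq_j=R+m\eta$. Welfare is total surplus plus $R$, and is therefore at least $\sum_i\E[\ell_i]/16-m\eta$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:price}}\label{sec:price}
We first show that the terms of $J$ barely compete, either for a buyer or for an item. For a fixed buyer and budget, define the events
\[
\cF_j=\{G(t,[m]\setminus\{j\})\le\theta\},\qquad\cE_j=\cF_j\cap\{Y_j>3\theta\}.
\]

\begin{lemma}\label{lem:rare}
The event $\cF_j$ is independent of $t_j$ and has probability at least $1/2$. The events $\cF_j\cap\{Y_j>\theta\}$, and hence the $\cE_j$, are pairwise disjoint. For every item $j$,
\begin{equation}\label{eq:supply}
\sum_i\E\big[x_{ij}(b_i);\;Y_{ij}>3\theta_i(b_i)\big]\le4.
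\end{equation}
\end{lemma}
\begin{proof}
The event $\cF_j$ does not involve $t_j$, and it contains $\{G\le\theta\}$. It implies $Y_k\le\theta$ for all $k\ne j$, which gives disjointness.

Let $a$ be the probability that the buyer's own lottery contains $j$. On $\cE_j$, subadditivity gives $w\le av_j+\theta$, while~\eqref{eq:sandwich} gives $w\ge Y_j-\theta/2$. So $av_j\ge Y_j-3\theta/2\ge Y_j/2>0$, that is, $a\ge x_j/2$. Thus $M$ gives $j$ to this buyer with probability at least $\frac14x_j\Pr[Y_j>3\theta]$. Averaged over budgets and summed over buyers, these probabilities total at most one. \qed
\end{proof}

Next, we compare a buyer holding $3\theta_i(b_i)$ with one holding his actual money.

\begin{lemma}\label{lem:money}
Let $h\ge0$ be nondecreasing, with $h(\lambda\beta)\le\lambda h(\beta)$ for all $\lambda\ge1$. If the market is $\delta$-liquid for $M$, then $\E[h(3\theta_i(b_i))]\le\frac{30}\delta\,\E[h(\beta_i)]$.
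\end{lemma}
\begin{proof}
We have $h(3\theta_i(b))\le6h(b)+6h(d_i(b))$. If $d_i>0$, then $h(d_i(b))\le(1+d_i(b)/d_i)\,h(d_i)$, so $\E[h(d_i(b_i))]\le2h(d_i)$. The last bound is immediate if $d_i=0$. Finally, $h(d_i)\le h(\delta d_i)/\delta\le2\,\E[h(\beta_i)]/\delta$. The total factor is $6+24/\delta\le30/\delta$. \qed
\end{proof}

We now define the prices. For an opportunity cost $c\ge0$, let
\begin{equation}\label{eq:price}
r_{ij}(c)=\min\{r\ge0:\;\E[v_{ij}-c;\;v_{ij}>r]\ge0\}.
\end{equation}
The set contains $c$, and its minimum exists by right-continuity. The price $r_{ij}(c)$ is nondecreasing in $c$.

For a cost vector $c$, let $\Gamma(c)$ be the total expected surplus if every buyer could choose from all items at the prices $r_{ij}(c_j)$:
\[
\Gamma(c)=\sum_i\E\Big[\max_j\;\min\Big(1,\frac{\beta_i}{r_{ij}(c_j)}\Big)\big(v_{ij}-r_{ij}(c_j)\big)^+\Big].
\]
This is nonincreasing in $c$. Write $\Gamma=\sum_j\Gamma_j$, where $\Gamma_j$ collects the outcomes in which $j$ is the first maximizer. Let $N=4nm$, and raise the costs in small steps:
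\[
c^0=0,\qquad c_j^{k+1}=c_j^k+\Gamma_j(c^k)/N\quad(k=0,\dots,N-1).
\]
Let $c=c^N$ and $C=\sum_jc_j$. The mechanism posts the prices $r_{ij}(c_j/2)$.

\begin{proof}[of Lemma~\ref{lem:price}]
By monotonicity, $C=\frac1N\sum_{k<N}\Gamma(c^k)\ge\Gamma(c)$. We also have $C\ge V$. Indeed, let $\E[v_{ij}]=V$. Either $c_j>V$, or $r_{ij}(c_j)=0$ and so $\Gamma(c)\ge V$. It now suffices to show that $J\le64C/\delta$ and $\Price\ge C/8$.

\emph{Upper bound on $J$.} Call a triple $(i,b,j)$ \emph{covered} if $x_{ij}(b)\,r_{ij}(c_j)\le3\theta_i(b)$. For an uncovered triple, $x_j>0$ and $3\theta/x_j<r_{ij}(c_j)$. Minimality in~\eqref{eq:price} gives
\[
\E[(Y_j-3\theta)^+]\le x_j\,\E[v_j;\,v_j>3\theta/x_j]\le c_j\,x_j\Pr[Y_j>3\theta].
\]
By~\eqref{eq:supply}, uncovered triples contribute at most $4C$ to $J$.

Let $h_i(\beta)$ be buyer $i$'s term in $\Gamma(c)$ when his money is fixed at $\beta$. It satisfies the assumptions of Lemma~\ref{lem:money}. Since budgets are independent of values, $\Gamma(c)=\sum_i\E[h_i(\beta_i)]$. With money $3\theta$, the buyer can afford the share $x_j$ of a covered item, for a surplus of at least $Y_j-3\theta$. Let him buy it on the event $\cE_j$. By Lemma~\ref{lem:rare},
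\[
h_i(3\theta)\ge\frac12\sum_{j\text{ covered}}\E[(Y_j-3\theta)^+].
\]
By Lemma~\ref{lem:money}, covered triples contribute at most $60\,\Gamma(c)/\delta$. Hence $J\le64C/\delta$.

\emph{Lower bound on $\Price$.} Let $\sigma_j$ be the probability that the mechanism allocates item $j$, and let $z_{ij}$ be the share of $j$ bought by $i$. Condition on the items that remain for $i$, on his budget, and on all coordinates of his type other than $t_{ij}$. Adding the optimality conditions for two values of item $j$ gives $(v_{ij}-v'_{ij})(z_{ij}-z'_{ij})\ge0$. Also $z_{ij}=0$ unless $v_{ij}>r_{ij}(c_j/2)$. Conditioned on this last event, $v_{ij}$ and $z_{ij}$ have nonnegative covariance, and $v_{ij}$ has mean at least $c_j/2$ by~\eqref{eq:price}. So $\E[v_{ij}z_{ij}]\ge\frac{c_j}2\E[z_{ij}]$, and
\begin{equation}\label{eq:sold}
\Price\ge\sum_j\sigma_j\,c_j/2.
\end{equation}

Since $\Gamma_j\le nV$, each step raises a cost by at most $\Delta=V/(4m)$. Let $K_j=\{k<N:c_j^k\ge c_j/2\}$. The steps in $K_j$ then satisfy $\frac1N\sum_{k\in K_j}\Gamma_j(c^k)\ge c_j/2-\Delta$.

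A buyer could draw $k$ uniformly, find his first maximizer $j$ under $c^k$, and buy it if it remains and $k\in K_j$. Its posted price is then no higher than under $c^k$. Item $j$ remains with probability at least $1-\sigma_j$, independently of his type and budget. Welfare is at least total surplus, so
\begin{equation}\label{eq:unsold}
\Price\ge\sum_j(1-\sigma_j)(c_j/2-\Delta).
\end{equation}
Adding~\eqref{eq:sold} and~\eqref{eq:unsold} gives $2\,\Price\ge C/2-V/4\ge C/4$.

For finite supports, $r_{ij}(c)$ is zero or a support point. Given the budget, the surpluses from different items are independent. So each $\Gamma_j$ is a sum of polynomially many products of one-dimensional probabilities, and the $N$ steps take polynomial time. \qed
\end{proof}

\section{Arbitrary Budgets}\label{sec:arbitrary}
This section proves Theorem~\ref{thm:grants} and Corollary~\ref{cor:light}.

\paragraph{\bf Overview of Our Approach.}
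Granting $d_i$ to each buyer $i$ makes any market $1$-liquid for $M$, at a total cost of $D$. The same numbers, used as token endowments, produce welfare $\Omega(D)$ at no cost. So either the grants are cheap or we do not need them.

\begin{lemma}\label{lem:token}
If $D>0$, then with endowments $d_i$ and $\eta=D/(2m)$ we have $\Token\ge D/64$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:deviation} to the buyer's interim lottery under $\bar M$, with $z=\ell=\min(\bar w_i,d_i)$. His equilibrium value is at least
\[
\frac{\ell^2}{8(\ell+\gamma)}\ge\frac{7\ell-\gamma}{128},
\]
where the inequality is $(3\ell-\gamma)^2\ge0$. The bound on the right also holds when $\ell=0$. Lemma~\ref{lem:typical} gives $\sum_i\E[\ell_i]\ge D/2$, and $\sum_i\E[\gamma_i]\le\sum_jq_j\le3D/2$. Summing proves the claim. \qed
\end{proof}

In the next two proofs, take $M$ with $W(M)\ge\OPT/2$. Run the cash raffles without grants, with $\eta$ small enough that Lemma~\ref{lem:cash} gives $\Cash\ge\LW/17$.

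\begin{proof}[of Theorem~\ref{thm:grants}]
Let $\Phi=18\,\LW+10D$. Then $\Phi\le306\,\Cash+640\,\Token$. If $\Phi\ge\eps W(M)/1025$, one of the two raffles has welfare $\Omega(\eps)\cdot\OPT$ and pays nothing.

Otherwise, grant $g_i=d_i$ and post the prices of Lemma~\ref{lem:price}. By Lemma~\ref{lem:split} and Lemma~\ref{lem:price} with $\delta=1$,
\[
\Price\ge\frac J{512}\ge\frac{W(M)-\Phi}{1024}\ge\frac{W(M)}{1025}.
\]
The grants total $D\le\Phi\le\eps\,\Price$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:light}]
Fix a buyer and a budget, and let $\rho=\Pr[G>\theta]$. Since $\Pr[Y_j>\theta]\le\rho\le1/2$, lightness gives $\E[Y_j;Y_j>\theta]\le\kappa\theta\Pr[Y_j>\theta]$. Lemma~\ref{lem:rare} gives $\sum_j\Pr[Y_j>\theta]\le2\rho$. The two cases in the proof of Lemma~\ref{lem:split} show that $\theta\rho\le2\,\E[\min(w,b)]+d(b)$. Hence $J\le\kappa(4\,\LW+2D)$, and
\[
\OPT=O(\kappa)\cdot(\LW+D)=O(\kappa)\cdot(\Cash+\Token).
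\]
By the revelation principle, equilibria of both raffles define admissible mechanisms. So $D/64\le\Free\le\OPT$ and $\LW/17\le\OPT$, which gives the second claim. \qed
\end{proof}

\section{Identically Distributed Buyers}\label{sec:identical}
We now assume that the buyers share a valuation function, a type distribution, and a budget distribution. Their equilibrium strategies need not be symmetric.

\thmskip
{\noindent\bf Theorem~\ref{thm:identical}.~}
{\em If $\med(b)+g\ge\max(\eps\tau,\eta)$, then the welfare $W'$ of any equilibrium of the cash raffles satisfies $\OPT=O(1/\eps)\cdot(W'+m\eta)$.}

\paragraph{\bf Overview of Our Approach.}
Only $J$ needs a new bound. The equilibrium determines an effective per-unit price for each item. If this price is low, buyers can afford the shares that $M$ gives them. If it is high, then many buyers have values comparable to it. As the buyers are identically distributed, $M$ faces the same demand, and its shares must be small too.

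\begin{proof}
Let $M$ be admissible. Relabeling the buyers uniformly at random preserves admissibility and welfare. We may thus assume that the quantities in Definition~\ref{def:menu} are the same for all buyers. Then $d\le2\tau$, and the market is $(\eps/2)$-liquid for $M$. Write $B=(W'+m\eta)/\eps$. By Lemmas~\ref{lem:split}, \ref{lem:typical}, and~\ref{lem:cash}, it suffices to prove $J=O(B)$.

\emph{Effective prices.} By continuity, there is an $r_j>0$ with
\begin{equation}\label{eq:effective}
\eta+\sum_i\E[\min(y_{ij},r_j)]=r_j/4.
\end{equation}
Revenue is at most $W'$, so $\sum_jr_j\le4(W'+m\eta)$. By Markov's inequality, the tickets competing with any buyer for $j$, including the seller's, number at least $r_j$ with probability at most $1/4$. Thus $ar_j$ tickets, for $a\le1$, win $j$ with probability at least $a/3$. Define
\[
H(t,\beta)=\max_j\;\min(1,\beta/r_j)\,(v_j-3r_j)^+,\qquad h(\beta)=\E_t[H(t,\beta)].
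\]
A buyer's equilibrium surplus is at least $H(t,\beta)/3$, and so
\begin{equation}\label{eq:H}
n\,\E[h(\beta)]\le3W'.
\end{equation}
Using $v_j\le3r_j+(v_j-3r_j)^+$ and~\eqref{eq:supply},
\begin{equation}\label{eq:Jsplit}
J\le12\sum_jr_j+n\sum_j\E\big[x_j(v_j-3r_j)^+;\;Y_j>3\theta\big].
\end{equation}
The first term is $O(B)$. Call $(b,j)$ \emph{cheap} if $x_j(b)r_j\le48\,\theta(b)$, and \emph{dear} otherwise.

\emph{Cheap pairs.} Here $x_j\le\min(1,48\theta/r_j)$. By Lemma~\ref{lem:rare}, cheap pairs contribute at most $2n\,\E[h(48\theta)]\le32n\,\E[h(3\theta)]$ to~\eqref{eq:Jsplit}. This is $O(B)$ by Lemma~\ref{lem:money} and~\eqref{eq:H}.

\emph{Dear pairs.} Let $\alpha_j=\E_b[x_j(b);\,(b,j)\text{ is dear}]$ and $Z_j=\alpha_j(v_j-3r_j)^+$. For a dear pair, $v_j>r_j/16$ implies $Y_j>3\theta$. So dear pairs contribute $n\sum_j\E[Z_j]$ to~\eqref{eq:Jsplit}. Moreover, with $P_j=\Pr[v_j>r_j/16]$, inequality~\eqref{eq:supply} gives $n\alpha_jP_j\le4$.

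Let $a_j=\E[\min(1,\beta/r_j)]$. We claim that $\alpha_j\le32a_j$. If $r_j<16\eta$, this holds because $\Pr[\beta\ge\eta]\ge1/2$ and $\alpha_j\le1$. Suppose $r_j\ge16\eta$. In equilibrium, $y_{ij}$ is at most $v_{ij}$ times the probability that this bid wins $j$. Otherwise, by subadditivity, dropping the bid would be profitable. Hence buyers with $v_{ij}\le r_j/16$ spend at most $r_j/16$ on $j$ in total, in expectation. Independence of budgets and values turns~\eqref{eq:effective} into
\[
r_j/4\le r_j/16+r_j/16+nr_ja_jP_j.
\]
So $na_jP_j\ge1/8$, and the claim follows. The claim gives $\max_jZ_j\le32\,\E_\beta[H(t,\beta)]$, and so~\eqref{eq:H} implies
\begin{equation}\label{eq:maxZ}
n\,\E\big[\max_jZ_j\big]\le96\,W'.
\end{equation}

It remains to pass from the maximum to the sum. For a dear pair, on the event $\cE_j$ we have
\begin{equation}\label{eq:beloww}
x_j(v_j-3r_j)^+\le Y_j-3\theta\le w.
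\end{equation}
By Lemma~\ref{lem:rare}, this gives $\sum_j\E[Z_j]\le2\,\OPT/n$. Define events $\mathcal{B}_j$ and $\mathcal{C}_j$ in two cases.
\begin{itemize}
\item If $\tau=\OPT/n$, let $\mathcal{B}_j=\{Z_j>4\tau\}$ and $\mathcal{C}_j=\{\sum_{k\ne j}Z_k\le8\tau\}$.
\item Otherwise $\tau=\med(v(t,[m]))$. Let $\mathcal{B}_j=\{v_j>\tau\}$, and let $\mathcal{C}_j$ always hold.
\end{itemize}
In both cases $\mathcal{B}_j$ depends only on $t_j$, and with probability at least $1/2$ no $\mathcal{B}_j$ occurs. Also $\mathcal{C}_j$ is independent of $t_j$ and has probability at least $3/4$. In the first case these bounds follow from Markov's inequality. Considering the outcomes in which exactly one $\mathcal{B}_j$ occurs, we get $\sum_j\E[Z_j;\mathcal{B}_j]\le2\,\E[\max_jZ_j]$, which~\eqref{eq:maxZ} controls.

For the rest, let
\[
L(t)=\E_b\Big[\sum_{j:\,(b,j)\text{ dear}}x_j(v_j-3r_j)^+\cdot\ind{\cE_j\cap\mathcal{C}_j\setminus\mathcal{B}_j}\Big].
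\]
Since $\cF_j\cap\mathcal{C}_j$ is independent of $t_j$ and has probability at least $1/4$, we have $\E[L]\ge\frac14\sum_j\E[Z_j;\text{not }\mathcal{B}_j]$. Disjointness of the $\cE_j$ and~\eqref{eq:beloww} give $L\le\bar w$.

We also have $L\le12\tau$. In the first case, $L>0$ forces $L\le\sum_jZ_j\le12\tau$. In the second, each $b$ contributes at most one term, of size at most $\tau$. As $\Pr[\beta\ge\eps\tau]\ge1/2$, the rule $\bar M$ gives
\[
n\sum_j\E[Z_j;\text{not }\mathcal{B}_j]\le4n\,\E[\min(\bar w,12\tau)]\le96\,\LW(g)/\eps.
\]
By Lemma~\ref{lem:cash}, this is $O(B)$. \qed
\end{proof}

\section{Conclusion and Future Directions}
For subadditive buyers with independent item values and independent private budgets, simple mechanisms approximate the true optimal welfare under any one of three conditions. Budgets may be comparable to typical values, small grants may be allowed, or values may be light-tailed. We have not shown that the linear dependence on $\eps$ is necessary.

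\thmskip
{\noindent\bf Question 1.~}
{\em What is the best dependence on $\eps$ that simple mechanisms can achieve in Theorems~\ref{thm:main} and~\ref{thm:grants}?}
\thmskip

The prices in Theorem~\ref{thm:main} are efficiently computable. The grants and token endowments in Section~\ref{sec:arbitrary}, one number per buyer, are read from a near-optimal mechanism.

\thmskip
{\noindent\bf Question 2.~}
{\em Can suitable grants and endowments be computed in polynomial time for subadditive buyers, given samples and demand queries?}

\appendix
\section{Proof of Lemma~\ref{lem:deviation}}\label{apx:deviation}
As in~\cite{FFGL13}, the buyer bids a sample of the competition he faces. We condition and scale the sample so that he never exceeds his limit.

\begin{proof}
Let $U$ be the largest expected value that buyer $i$ can obtain with at most $z$ tickets. Let $Q_j=\eta+\sum_{k\ne i}y_{kj}$. The vector $Q$ is independent of his type and budget, and $\E[Q_j]\le q_j$.

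Fix a nonempty set $S$. The event $\mathcal{A}=\{\sum_{j\in S}Q_j\le2q(S)\}$ has probability at least $1/2$. Let $\lambda=z/(2q(S))$. The buyer draws $Q'$ from the distribution of $Q$ conditioned on $\mathcal{A}$, and buys $\lambda Q'_j$ tickets for each $j\in S$. This uses at most $z$ tickets.

Conditioned on $\mathcal{A}$, the vectors $Q$ and $Q'$ are independent and identically distributed. The sets $S'=\{j\in S:Q'_j\ge Q_j\}$ and $\{j\in S:Q_j\ge Q'_j\}$ then have the same distribution, and they cover $S$. By subadditivity, $\E[v(S')\mid\mathcal{A}]\ge v(S)/2$.

Given $Q$ and $Q'$, he wins each item of $S'$ independently with probability at least $\lambda/(1+\lambda)\ge1/k$, where $k=\lceil1+1/\lambda\rceil\le2+2q(S)/z$. If the items of $S'$ are assigned independently and uniformly to $k$ parts, subadditivity shows that each part has expected value at least $v(S')/k$. By monotonicity, so does the set he wins. Therefore $U\ge v(S)/(4k)$, which gives
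\[
8U\,(z+q(S))\ge z\,v(S).
\]
This also holds for $S=\emptyset$. Take the expectation over $S\sim\pi$. \qed
\end{proof}

\section{Dominant Strategies for XOS Buyers}\label{apx:xos}
A valuation is XOS if every set $S$ has supporting prices $a_j\ge0$, which vanish outside $S$, sum to $v(S)$, and satisfy $\sum_{j\in S'}a_j\le v(S')$ for all $S'\subseteq S$. For such buyers we replace raffles by anonymous prices $c_j$, following~\cite{FGL15,FLP19}. Buyers arrive in a fixed order, and each may buy any lottery over the remaining items at its expected price. This is dominant-strategy truthful in expectation.

\begin{lemma}
For XOS buyers, suitable anonymous prices give welfare arbitrarily close to $\LW(g)/2$, or more, when paid in cash. Suitable prices give welfare at least $D/64$ when paid from token endowments $d_i/8$.
\end{lemma}
\begin{proof}
For cash, take a rule that nearly attains $\LW(g)$, and let $\ell_i=\min(w_i,\beta_i)$. For tokens, take the rule $\bar M$, so that $w_i=\bar w_i$, and let $\ell_i=\min(\bar w_i,d_i)$. Let $a_{ij}$ be the supporting prices of the set that the rule gives to $i$. Set $\lambda_i=\ell_i/w_i$, with $0/0=0$, and
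\[
c_j=\frac12\sum_i\E[\lambda_ia_{ij}],\qquad\text{so that}\qquad\sum_jc_j=\frac12\sum_i\E[\ell_i].
\]
At most one buyer has $a_{ij}>0$ in any outcome. Hence $\sum_i\E[(\lambda_ia_{ij}-c_j)^+]\ge c_j$.

Consider the following lottery for buyer $i$. Run the rule with fresh samples for the other buyers, and take the remaining items with $\lambda_ia_{ij}>c_j$. Its expected price is at most $\lambda_iw_i=\ell_i$. Let $\sigma_j$ be the probability that the mechanism allocates $j$. The remaining items are independent of buyer $i$'s type and budget. So the expected value minus price of these lotteries, summed over buyers, is at least $\sum_j(1-\sigma_j)c_j$.

With cash, the lotteries are affordable and the revenue is $\sum_j\sigma_jc_j$. Welfare is therefore at least $\sum_jc_j$.

With tokens, a buyer can afford his lottery with probability $1/8$. The expected number of tokens spent is $\sum_j\sigma_jc_j\le D/8$, and Lemma~\ref{lem:typical} gives $\sum_jc_j\ge D/4$. Welfare is therefore at least $\frac18(D/4-D/8)=D/64$. \qed
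\end{proof}

This lemma can replace Lemmas~\ref{lem:cash} and~\ref{lem:token} in the proofs of Theorems~\ref{thm:main} and~\ref{thm:grants} and Corollary~\ref{cor:light}.

\end{document}
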